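\documentclass{llncs}
\usepackage{amssymb, amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}
\pagestyle{headings}
\title{Telling Documents Apart under Generalised Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Generalised differential privacy for the Word Mover's Distance ensures that documents closer than about $1/\epsilon$ cannot be told apart. It does not say how distant two documents must be before they can be. In this paper we ask for the smallest $G$ such that a single private mechanism distinguishes every pair of documents at distance $G/\epsilon$ or more. We show that $G=\Theta(\sqrt N)$ for every vocabulary of $N$ words, whatever the word embedding. For documents with at most $s$ distinct words we obtain $G=O(\sqrt s\log(2N/s))$, which is optimal for general metrics. The mechanism runs in polynomial time and accepts documents of any length, whereas obfuscating $n$ words independently forces $G=\Omega(\sqrt{ns})$. The main ingredient is a sharp extension of Bourgain's embedding theorem from pairs of words to pairs of documents.
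\keywords{generalised differential privacy, word mover's distance, metric embeddings}
\end{abstract}

\section{Introduction}

A privacy mechanism for text has two jobs. Documents which say nearly the same thing should produce nearly the same output, so that the wording does not betray the author. Documents which say very different things should produce different outputs, or there is no reason to release them.

Generalised differential privacy~\cite{broadening} formalises the first requirement. Fernandes, Dras and McIver~\cite{fdm18,fdm19} applied it to bags of words under the Word Mover's Distance $d_W$~\cite{kusner}, asking that a mechanism $K$ satisfy
\[
   K(x)(Z)\le e^{\epsilon d_W(x,y)}K(y)(Z)
\]
for all documents $x,y$ and all sets of outputs $Z$. Differences much smaller than $1/\epsilon$ are then hidden. The second requirement is that all differences of at least $G/\epsilon$ remain visible, for some $G$. We call the best possible $G$ the \emph{gap}.

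In this paper we determine the gap up to absolute constants. Over a vocabulary of $N$ words it is of order $\sqrt N$, regardless of the dimension or geometry of the word embedding. If only documents with at most $s$ distinct words need to be distinguished, it is of order $\sqrt s\log(2N/s)$ in the worst case, and never of order less than $\sqrt s$. We also show that no mechanism which obfuscates each word independently can attain these bounds.

\section{Problem Description}

\subsection{Model}

An author releases a randomised summary of a bag of words. A reader holds some reference documents, one for each topic of interest, and wishes to decide which of them the author's document resembles. The author does not know the references, and different readers may hold different ones. The same release must therefore work for every sufficiently distant pair.

The mechanism of~\cite{fdm18} adds Laplace noise to each word. If each word is protected with parameter $\epsilon_0$, then documents of length $n$ are protected with parameter $n\epsilon_0$.\footnote{The factor $n$ comes from the normalisation of $d_W$ and is made explicit in~\cite{fdm19}.} Imola, Roy Chowdhury and Chaudhuri~\cite{imola} reduce $n$ to roughly $\sqrt n$ by relaxing to approximate privacy, and also give mechanisms for linear queries fixed in advance. We keep the strict definition throughout.

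One could serve every reader by releasing a document close to the original, but this asks for too much. Suppose that all words are at distance $1$ from each other. There are $e^{\Omega(N)}$ documents at pairwise distances greater than $1/4$, so the packing argument of~\cite{ht} shows that accuracy $1/8$ requires $\epsilon=\Omega(N)$. We will see that $\epsilon=O(\sqrt N)$ is enough to distinguish any two of them.

\subsection{Application of Metric Embeddings}

The Word Mover's Distance is a linear program, and its dual solution assigns a score to each word so that the average scores of the two documents differ by exactly $d_W$. An author who knew the pair could release a noisy average score. Our approach is to find one \emph{random} score which works reasonably well for all pairs.

For documents of one word, Bourgain's embedding theorem~\cite{bourgain,llr} provides such a score with a loss of $O(\log N)$. Matou\v{s}ek and Rabinovich~\cite{mr} study embeddings of this form under the name of dominated $\ell_1$ metrics. For general documents, $d_W$ embeds into $\ell_1$ with distortion $O(\log N)$~\cite{charikar,frt}. However, that embedding controls the stretch of a pair of words only on average over its coordinates, while we need to control it in each coordinate. Theorem~\ref{thm-score} below achieves this with the optimal loss for every $s$. It recovers Bourgain's bound at $s=1$ and has no logarithmic factor at $s=N$.

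\section{Preliminaries}

A \emph{vocabulary} is a metric space $(\V,d)$ with $N\ge2$ elements, called words. The usual example is a set of word embedding vectors with the Euclidean metric. A \emph{document} is a non-empty finite bag of words. For $1\le s\le N$ we write $\U_s$ for the set of documents, of any length, with at most $s$ distinct words. Thus $\U=\U_N$ is the set of all documents.

A \emph{score} is a $1$-Lipschitz function $f:\V\to\mathbb R$. For $\sigma:\V\to\mathbb R$ we put $\sigma(f)=\sum_u\sigma(u)f(u)$. We call $\sigma$ \emph{balanced} if its values sum to zero, and \emph{$t$-sparse} if at most $t$ of them are non-zero. For balanced $\sigma$ let
\[
   \|\sigma\|=\max\{\sigma(f): f\text{ is a score}\}.
\]
We use the same letter for a document and its vector of relative word frequencies, so that $x(f)$ is the average score of $x$. The Word Mover's Distance is the least cost of transporting one frequency vector to another, and Kantorovich duality gives $d_W(x,y)=\|x-y\|$. When $x$ and $y$ both have length $n$, the quantity $n\,d_W(x,y)$ is the least cost of a matching between their words~\cite{fdm18}.

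\begin{definition}{(Document-Indistinguishability~\cite{fdm18})}
A mechanism $K$, with outputs in any measurable space, is \emph{$\epsilon$-document-indistinguishable} on $\mathcal X\subseteq\U$ if $K(x)(Z)\le e^{\epsilon d_W(x,y)}K(y)(Z)$ for all $x,y\in\mathcal X$ and all measurable $Z$.
\end{definition}

The \emph{overlap} of distributions $P,Q$ with densities $p,q$ is $\ov(P,Q)=\int\min(p,q)$. We say that $K$ \emph{separates} $x$ and $y$ if $\ov(K(x),K(y))\le\frac12$. Equivalently, a reader who considers the two inputs equally likely can guess correctly with probability at least $\frac34$.

\begin{definition}{(Gap)}
For $\mathcal X\subseteq\U$, let $\Gap(\mathcal X)$ be the infimum of those $G$ with the following property. For every $\epsilon>0$, some mechanism which is $\epsilon$-document-indistinguishable on $\mathcal X$ separates all $x,y\in\mathcal X$ with $\epsilon d_W(x,y)\ge G$.
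\end{definition}

The letters $c,C,C_0,C_1$ denote positive absolute constants. Those in our upper bounds are large, and we have not tried to optimise them.

\section{Separation Using the Word Mover's Distance}

\subsection{A Random Dual Solution to the Word Mover's Distance}

We begin with a lemma which shrinks the vocabulary by a factor $m$ at a cost logarithmic in $m$. Its proof is in Appendix~\ref{app-reduce}.

\begin{lemma}\label{lem-reduce}
Let $2\le m\le N$ and $C_0=2^{14}$. There are a non-empty set $\V'\subseteq\V$ of at most $N/m$ words, a linear map $T:\mathbb R^{\V'}\to\mathbb R^{\V}$ with $T1=1$, and a random score $f_0$ on $\V$, such that:
\begin{enumerate}
\item[(a)] $Tg'$ is $(C_0\ln m)$-Lipschitz for every score $g'$ on $\V'$;
\item[(b)] for every score $g$ on $\V$, every $t$ and every $t$-sparse $\sigma$,
\[
   \big|\sigma\big(g-T(g|_{\V'})\big)\big|\le C_0\sqrt t\,\ln m\;\E|\sigma(f_0)|.
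\]
\end{enumerate}
\end{lemma}

Repeated application of the lemma gives the score we need.

\begin{theorem}\label{thm-score}
For every vocabulary and every $1\le s\le N$ there is a random score $f$ such that all balanced $2s$-sparse $\sigma$ satisfy
\begin{equation}\label{eq-factor}
   \|\sigma\|\le\kappa\,\E|\sigma(f)|,
\end{equation}
where $\kappa=C\sqrt s\,\ln(2N/s)$. In particular, $d_W(x,y)\le\kappa\,\E|x(f)-y(f)|$ for all $x,y\in\U_s$.
\end{theorem}

\begin{proof}
We refer to the constant in an inequality of the form (\ref{eq-factor}) as the \emph{factor} of a random score. Apply Lemma~\ref{lem-reduce}, and suppose that $\V'$ has a random score $f'$ with factor $\kappa'$ for all balanced functions. If $\V'$ is a single word we take $f'=0$ and $\kappa'=0$. By (a), the function $f_1=Tf'/(C_0\ln m)$ is a random score on $\V$.

Let $\sigma$ be balanced and $t$-sparse, and choose a score $g$ with $\sigma(g)=\|\sigma\|$. The formula $\sigma'(g')=\sigma(Tg')$ defines a function $\sigma'$ on $\V'$, which is balanced because $T1=1$. Hence
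\begin{align*}
  \|\sigma\| &=\sigma\big(g-T(g|_{\V'})\big)+\sigma'(g|_{\V'})\\
   &\le C_0\sqrt t\,\ln m\;\E|\sigma(f_0)|+\kappa'\,\E|\sigma'(f')|
        &&\text{(by (b) and the choice of $f'$)}\\
   &= C_0\ln m\,\big(\sqrt t\;\E|\sigma(f_0)|+\kappa'\,\E|\sigma(f_1)|\big).
\end{align*}
Choosing between $f_0$ and $f_1$ with probabilities proportional to $\sqrt t$ and $\kappa'$ therefore gives, for $t$-sparse $\sigma$, the factor
\begin{equation}\label{eq-rec}
   C_0(\sqrt t+\kappa')\ln m .
\end{equation}

Fix an integer $m_0\ge2$ with $C_0\ln m_0\le\frac12\sqrt{m_0}$. We show by induction on $N$ that the factor $\sqrt{m_0N}$ is attainable for all balanced $\sigma$. If $N\le m_0$, use (\ref{eq-rec}) with $m=t=N$ and $\kappa'=0$. Otherwise use $m=m_0$ and $t=N$. Then $\kappa'\le\sqrt N$ by induction, so (\ref{eq-rec}) is at most $\sqrt{m_0N}$.

Finally take $t=2s$ and $m=\max(2,\lceil N/s\rceil)$, so that $m\le\min(N,2N/s)$. Now $\V'$ has at most $s$ words, so we may take $\kappa'=\sqrt{m_0s}$. Substituting in (\ref{eq-rec}) proves the theorem.
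\qed
\end{proof}

By Pietsch's domination theorem, the case $s=N$ says that the identity on the transportation cost space of any $N$-point metric space has $1$-summing norm $O(\sqrt N)$. This is the smallest order possible for a normed space of dimension $N-1$. Passing through the $\ell_1$ embedding gives only $O(\sqrt N\log N)$.

\subsubsection{Example}
If all words are at distance $1$, then $\|\sigma\|=\frac12\sum_u|\sigma(u)|$. Giving the words independent scores $\pm\frac12$ yields $\kappa=2\sqrt s$, by the Khintchine and Cauchy--Schwarz inequalities. For word embedding vectors it is tempting to project onto a random direction instead. To see why this fails, place `cold', `warm' and `hot' at $0$, $1$ and $2$ on a line. The documents `cold hot' and `warm warm' are at distance $1$, yet every linear score has the same average on both. A suitable score has to bend, at whichever places and scales the documents might differ.

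\subsection{The Optimal Gap}

Theorem~\ref{thm-score} leads to our main result.

\begin{theorem}\label{thm-main}
Let $N\ge2$ and $1\le s\le N$.
\begin{enumerate}
\item[(i)] Every vocabulary of $N$ words satisfies
\[
   \tfrac16\sqrt s\;\le\;\Gap(\U_s)\;\le\;4C\sqrt s\,\ln(2N/s).
\]
In particular, $\Gap(\U)=\Theta(\sqrt N)$ with constants independent of the vocabulary.
\item[(ii)] Some vocabulary of $N$ words satisfies $\Gap(\U_s)\ge c\sqrt s\,\ln(2N/s)$.
\end{enumerate}
\end{theorem}

\subsubsection{Proof Sketch}
Section~\ref{sec-mech} turns a random score with factor $\kappa$ into a mechanism with gap $4\kappa$. For the lower bounds, taking square roots of output densities turns any private mechanism into a Lipschitz map from documents to a Hilbert space. Every vocabulary supports a hypercube of documents of dimension about $s$, and a Lipschitz map into Hilbert space contracts one of its diagonals by about $\sqrt s$. Replacing the hypercube by a product of expanders gives (ii). The full proof is in Appendix~\ref{app-lower}.

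\medskip
It follows that the factor in Theorem~\ref{thm-score} is also optimal, for all $s$ and $N$. The vocabulary in (ii) is not Euclidean, and we do not know whether the logarithm can be reduced for Euclidean vocabularies when $s$ is much smaller than $N$.

\subsection{Word-by-Word Mechanisms}

Given a mechanism $K$ on words, let $K^*$ apply $K$ independently to each word of a document and release the bag of results. This is the extension introduced in~\cite{fdm18}, where $K$ adds Laplace noise and rounds to the closest word. The next result holds for every choice of $K$, and is proved in Appendix~\ref{app-word}.

\begin{theorem}\label{thm-word}
For every vocabulary and every $1\le s\le N$ there is a positive integer $n_0$ with the following property. For each multiple $n$ of $n_0$ with $n\ge n_0^2/s$ there is an $\epsilon>0$ such that, if $K^*$ is $\epsilon$-document-indistinguishable on documents of length $n$, then it fails to separate two documents $x,y\in\U_s$ of length $n$ with
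\[
   \epsilon d_W(x,y)\ge\tfrac1{42}\sqrt{ns}.
\]
If all words are equidistant and $s\le N/2$, we may take $n_0=s$.
\end{theorem}

For example, on documents of length $n$ over $2n$ equidistant words, word-by-word mechanisms have a gap of at least $n/42$, while the optimum is $O(\sqrt n)$.

\section{Privacy Mechanism}\label{sec-mech}

A single draw of the score in Theorem~\ref{thm-score} may reveal very little about a given pair of documents. We therefore release many scores together, using noise whose privacy depends on the largest difference in scores and whose overlap depends on the average difference.

\subsection{Laplace Noise on the Cube}

The Laplace noise of~\cite{fdm18} is a uniform point of a sphere, scaled by a Gamma variable. We use a solid cube in place of the sphere. The result is the $\ell_\infty$ mechanism of~\cite{ht,su}, and the overlap estimate below is an analogue of an inequality of Schmuckenschl\"ager for convex bodies~\cite{schm}.

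\begin{lemma}\label{lem-cube}
Let $U$ be uniform on $[-1,1]^M$, and let $R$ be an independent Gamma variable with shape $M+1$ and scale $1/\epsilon$. Then $RU$ has density $p(z)\propto e^{-\epsilon\|z\|_\infty}$, and for every $v\in\mathbb R^M$,
\[
   \int\min\big(p(z),p(z-v)\big)\,dz\le\exp\Big(-\frac{\epsilon}{2M}\sum_{i=1}^M|v_i|\Big).
\]
\end{lemma}

\begin{proof}
Conditioning on $R$ gives
\[
   p(z)=\frac{\epsilon^{M+1}}{2^MM!}\int_0^\infty e^{-\epsilon r}\,\mathbf 1\big[\|z\|_\infty\le r\big]\,dr,
\]
which is proportional to $e^{-\epsilon\|z\|_\infty}$. The minimum of $p(z)$ and $p(z-v)$ is given by the same formula with the extra condition $\|z-v\|_\infty\le r$. Put $\tau=\sum_i|v_i|/(2M)$. The set of $z$ meeting both conditions has volume $\prod_i(2r-|v_i|)_+$, which is at most $2^M(r-\tau)_+^M$ by the inequality of arithmetic and geometric means. The overlap is therefore at most
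\[
   \frac{\epsilon^{M+1}}{M!}\int_\tau^\infty(r-\tau)^Me^{-\epsilon r}\,dr=e^{-\epsilon\tau}.
\]
\qed
\end{proof}

\subsection{Mechanism with Optimal Gap}

The mechanism is given in Algorithm~\ref{alg}. Its output is a list of numbers together with the scores needed to interpret them, rather than another bag of words. The construction in Appendix~\ref{app-reduce} uses only greedy choices, averages and random subsets, so the scores can be sampled in time polynomial in the size of the table of word distances.

\begin{algorithm}
\caption{\small Random Score Mechanism}\label{alg}
\small
\begin{algorithmic}
\REQUIRE document $x$, parameters $\epsilon$, $s$, $M$
\FOR{$i=1,\dots,M$}
  \STATE draw $f_i$ independently from the distribution in Theorem~\ref{thm-score}
\ENDFOR
\STATE $F(x)=(x(f_1),\dots,x(f_M))$
\STATE draw $R$ and $U$ as in Lemma~\ref{lem-cube}
\RETURN $f_1,\dots,f_M$ and $z=F(x)+RU$
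\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-mech}
The mechanism $K$ of Algorithm~\ref{alg} is $\epsilon$-document-indistinguishable on all of $\U$. For $x,y\in\U_s$, and with $\kappa$ as in Theorem~\ref{thm-score},
\[
   \ov(K(x),K(y))\le\exp\Big(-\frac{\min(\epsilon d_W(x,y),\,2M)}{4\kappa}\Big).
\]
In particular, if $M\ge2\kappa$ then $K$ separates all $x,y\in\U_s$ with $\epsilon d_W(x,y)\ge4\kappa$.
\end{theorem}

\begin{proof}
Write $\sigma=x-y$ and $w=d_W(x,y)$. The scores do not depend on the input, and for every choice of them $\|F(x)-F(y)\|_\infty\le w$. The conditional densities of $z$ thus differ by a factor of at most $e^{\epsilon w}$, which proves privacy.

Now let $x,y\in\U_s$ with $w>0$, and put $\theta=\epsilon/(2M)$. The overlap of $K(x)$ and $K(y)$ is the expectation over the scores of the conditional overlap. Since $0\le|\sigma(f)|\le w$, we have
\begin{align*}
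  \ov(K(x),K(y)) &\le\big(\E\,e^{-\theta|\sigma(f)|}\big)^M
       &&\text{(Lemma~\ref{lem-cube}, independence)}\\
   &\le\Big(1-\frac{\E|\sigma(f)|}{w}\,(1-e^{-\theta w})\Big)^M
       &&\text{(convexity)}\\
   &\le\exp\big(-M(1-e^{-\theta w})/\kappa\big)
       &&\text{(Theorem~\ref{thm-score}).}
\end{align*}
The bound follows from $1-e^{-a}\ge\frac12\min(a,1)$ for $a\ge0$, and the last claim from $e^{-1}<\frac12$.
\qed
\end{proof}

The exponential decay allows a reader to choose among many topics, even when the author's document is not itself one of the references.

\begin{corollary}
Fix $y_1,\dots,y_k\in\U_s$ at pairwise distances at least $\Delta$, and let $M\ge\epsilon\Delta/2$. Suppose the reader picks an index $j$ minimising $\|z-F(y_j)\|_\infty$. If the input is any document within distance $r$ of $y_i$, then $j\ne i$ with probability at most $k\exp(\epsilon r-\epsilon\Delta/(4\kappa))$.
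\end{corollary}

\begin{proof}
The reader picks $j\ne i$ only if the output is at least as likely under $y_j$ as under $y_i$. On input $y_i$ this has probability at most $\ov(K(y_i),K(y_j))$. Sum over $j$, and then use privacy to pass from $y_i$ to the actual input.
\qed
\end{proof}

\appendix

\section{Proofs Omitted from Section 4}

\subsection{Proof of Lemma~\ref{lem-reduce}}\label{app-reduce}

We write $g-T(g|_{\V'})$ as a combination, with bounded coefficients, of the expectations of certain random bump functions. The score $f_0$ is the sum of these bumps with random signs.

Several ingredients are familiar. Random subsets of all densities go back to Bourgain~\cite{bourgain}, and sending a point to a random centre in a ball of random radius to~\cite{ckr,frt}. Radii defined by cardinality appear in~\cite{cmm}, and extension operators built from random partitions in~\cite{ln}. What we add is to sample \emph{pairs} of words, one for each of two consecutive scales. This keeps the coefficients bounded while allowing only one pair to be active at each word.

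\subsubsection{The smaller vocabulary}
Let $\rho(u)>0$ be the least radius for which the closed ball about $u$ contains at least $m$ words. Then $\rho$ is $1$-Lipschitz, and fewer than $m$ words lie at distance less than $\rho(u)$ from $u$.

Scan the words in non-decreasing order of $\rho$, and put $u$ into $\V'$ if its closed ball of radius $\rho(u)$ is disjoint from the corresponding balls of the words already chosen. Then $|\V'|\le N/m$, and every word $u$ has some $\pi(u)\in\V'$ with $d(u,\pi(u))\le2\rho(u)$.

Write $B_r(u)=\{a:d(u,a)\le r\rho(u)\}$, and note that
\begin{equation}\label{eq-rho}
   (1-r)\rho(u)\le\rho(a)\le(1+r)\rho(u)\qquad\text{for }a\in B_r(u).
\end{equation}
For $j\ge3$ let $I_j=[2^{-j},2^{1-j})$ and
\[
   P_jg(u)=2^j\int_{I_j}\frac1{|B_r(u)|}\sum_{a\in B_r(u)}g(a)\,dr.
\]
Choose $J\ge4$ so that $2^{1-J}$ times the diameter of $\V$ is less than the least distance between two words. Then $P_J$ is the identity. We define $Tg'=P_3(g'\circ\pi)$, which is linear and satisfies $T1=1$.

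\subsubsection{Labels}
A \emph{label} is a pair $\lambda=(a,b)$ of words. Put
\[
   D_\lambda(u)=\frac{\max\big(d(u,a),\,d(u,b)/2\big)}{\rho(u)},\qquad
   L_r(u)=\{\lambda:D_\lambda(u)\le r\},
\]
so that $L_r(u)=B_r(u)\times B_{2r}(u)$. Let $g$ be a score, and set $g_4=g\circ\pi$ and $g_j=g$ for $j>4$. Telescoping gives $g-T(g|_{\V'})=\sum_{j=4}^J(P_jg-P_{j-1}g_j)$. Substituting $2r$ for $r$ in the definition of $P_{j-1}$, we obtain
\begin{equation}\label{eq-tele}
   \big(g-T(g|_{\V'})\big)(u)=\sum_{j=4}^J\int_{I_j}\frac1{|L_r(u)|}
       \sum_{(a,b)\in L_r(u)}2^j\big(g(a)-g_j(b)\big)\,dr.
\end{equation}

Suppose that $(a,b)\in L_r(u)$ with $r\in I_j$ and $j\ge4$. Then $d(a,b)\le3r\rho(u)\le6\cdot2^{-j}\rho(u)$. By (\ref{eq-rho}) we also have $d(b,\pi(b))\le\frac52\rho(u)=40\cdot2^{-4}\rho(u)$ and $\rho(u)\le\frac87\rho(a)$. Hence
\[
   2^j|g(a)-g_j(b)|\le46\rho(u)\le53\rho(a).
\]
Define $\alpha_{\lambda,j}=2^j(g(a)-g_j(b))/\rho(a)$ if $\lambda=(a,b)$ lies in $L_r(u)$ for some $u$ and some $r\in I_j$, and $\alpha_{\lambda,j}=0$ otherwise. Then $|\alpha_{\lambda,j}|\le53$.

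\subsubsection{A random set of labels}
Say that two distinct labels \emph{conflict} if they lie in a common set $L_{1/8}(u)$. If $(a,b)$ conflicts with $(a',b')$, then $a'$ and $b'$ are both within $\frac38\rho(u)\le\frac37\rho(a)$ of $a$. Each label therefore conflicts with fewer than $m^2$ others. We can thus colour the labels greedily with $k=m^2$ colours so that conflicting labels have different colours.

Let $H=\sum_{i=1}^k1/i\le4\ln m$. Choose $i\in\{1,\dots,k\}$ with probability $1/(iH)$, choose a uniformly random set of $i$ colours, and let $A$ be the set of labels with these colours.

Let $r<\frac18$ and $\lambda\in L_r(u)$, and write $\ell=|L_r(u)|$. The labels in $L_r(u)$ have distinct colours, so
\begin{align}
  \Pr\big[A\cap L_r(u)=\{\lambda\}\big]
   &=\frac1H\sum_{i=1}^k\frac{\binom{k-\ell}{i-1}}{i\binom ki}\nonumber\\
   &=\frac1H\int_0^1\sum_{i=1}^k\binom{k-\ell}{i-1}p^{i-1}(1-p)^{k-i}\,dp
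        &&\text{(Beta integral)}\nonumber\\
   &=\frac1H\int_0^1(1-p)^{\ell-1}\,dp=\frac1{H\ell}.\label{eq-one}
\end{align}
For $\lambda=(a,b)$ and $4\le j\le J$ define
\begin{align*}
   S_\lambda(u)&=\big\{r\in[0,\tfrac18):A\cap L_r(u)=\{\lambda\}\big\},\\
   \phi_{\lambda,j}(u)&=\rho(a)\cdot\operatorname{length}\big(S_\lambda(u)\cap I_j\big).
\end{align*}
These functions do not depend on $g$. Comparing (\ref{eq-one}) with (\ref{eq-tele}) gives
\begin{equation}\label{eq-rep}
   g-T(g|_{\V'})=H\sum_{\lambda,j}\alpha_{\lambda,j}\,\E\,\phi_{\lambda,j}.
\end{equation}

\subsubsection{The Lipschitz bound}
Put $\bar D_\lambda=\min(D_\lambda,\frac18)$. The set $S_\lambda(u)$ is empty if $\lambda\notin A$. Otherwise it is the possibly empty interval
\begin{equation}\label{eq-int}
   S_\lambda(u)=\Big[\bar D_\lambda(u),\ \min_{\mu\in A\setminus\{\lambda\}}\bar D_\mu(u)\Big),
\end{equation}
where an empty minimum is read as $\frac18$. In particular, for each $u$ at most one label has $S_\lambda(u)\ne\emptyset$. We call that label \emph{active} at $u$. We claim that, for every $A$ and all words $u,v$,
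\begin{equation}\label{eq-lip}
   \sum_{\lambda,j}|\phi_{\lambda,j}(u)-\phi_{\lambda,j}(v)|\le12\,d(u,v).
\end{equation}

Let $\delta=d(u,v)$ and assume $\rho(u)\le\rho(v)$. By (\ref{eq-rho}), every word $w$ has $\sum_{\lambda,j}\phi_{\lambda,j}(w)\le\frac9{64}\rho(w)$. If $\delta\ge\rho(u)$ then $\rho(v)\le2\delta$, and the claim follows.

Otherwise $\rho(v)\le2\rho(u)$. The functions $\rho D_\lambda$ and $\rho$ are both $1$-Lipschitz. So if $D_\lambda(u)\le\frac18$, then
\[
   \rho(v)D_\lambda(v)\le\rho(u)D_\lambda(u)+\delta\le\rho(v)D_\lambda(u)+\tfrac98\delta,
\]
and the same holds with $u$ and $v$ exchanged. Hence $|\bar D_\lambda(u)-\bar D_\lambda(v)|\le\eta$ for every $\lambda$, where $\eta=9\delta/(8\rho(u))$. By (\ref{eq-int}), the symmetric difference of $S_\lambda(u)$ and $S_\lambda(v)$ has length at most $2\eta$. Only the labels active at $u$ or $v$ contribute to (\ref{eq-lip}). There are at most two of them, and each has $\rho(a)\le\frac94\rho(u)$. The sum is thus at most $2\cdot\frac94\rho(u)\cdot2\eta\le12\delta$, as claimed.

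By (\ref{eq-rep}) and (\ref{eq-lip}), the Lipschitz constant of $T(g|_{\V'})$ is at most $1+53\cdot12H\le C_0\ln m$. Every score $g'$ on $\V'$ is the restriction of the score $g(u)=\min_{v\in\V'}(g'(v)+d(u,v))$, so this proves (a).

\subsubsection{The random score}
Let $\xi_{\lambda,j}$ be independent uniform signs, independent also of $A$, and define
\[
   f_0=\frac1{12}\sum_{\lambda,j}\xi_{\lambda,j}\,\phi_{\lambda,j}.
\]
By (\ref{eq-lip}) this is always a score.

Fix $A$ and a $t$-sparse $\sigma$. Let $t_\lambda$ be the number of words in the support of $\sigma$ at which $\lambda$ is active, so that $\sum_\lambda t_\lambda\le t$. For $\lambda=(a,b)$ we have
\[
   \sigma(\phi_{\lambda,j})=\rho(a)\int_{I_j}\psi_\lambda(r)\,dr,\qquad
   \psi_\lambda(r)=\sum_u\sigma(u)\,\mathbf 1[r\in S_\lambda(u)].
\]
If $t_\lambda=0$ these terms vanish. Otherwise $\psi_\lambda$ is a step function with at most $2t_\lambda$ jumps. Mark each index $j$ for which $I_j$ contains a jump. The unmarked indices form at most $2t_\lambda+1$ runs of consecutive integers. On the intervals of one run $\psi_\lambda$ is constant, so the numbers $|\sigma(\phi_{\lambda,j})|$ halve at each step and sum to at most twice the first.

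It follows that $\sum_j|\sigma(\phi_{\lambda,j})|$ is at most twice the sum of a selection of at most $4t_\lambda+1\le5t_\lambda$ of its terms. Over all labels at most $5t$ terms are selected. Khintchine's inequality~\cite{szarek} states that $\E|\sum_i\xi_ic_i|\ge(\frac12\sum_ic_i^2)^{1/2}$ for real $c_i$. Therefore
\begin{align*}
  \sum_{\lambda,j}|\sigma(\phi_{\lambda,j})|
   &\le2\sqrt{5t}\,\Big(\sum_{\lambda,j}\sigma(\phi_{\lambda,j})^2\Big)^{1/2}
        &&\text{(Cauchy--Schwarz)}\\
   &\le24\sqrt{10t}\;\E_\xi|\sigma(f_0)| &&\text{(Khintchine).}
\end{align*}
Taking expectations over $A$ and using (\ref{eq-rep}), we find
\[
   \big|\sigma\big(g-T(g|_{\V'})\big)\big|\le53H\cdot76\sqrt t\;\E|\sigma(f_0)|.
\]
Since $H\le4\ln m$ and $53\cdot76\cdot4<C_0$, this proves (b).
\qed

\subsection{Proof of Theorem~\ref{thm-main}}\label{app-lower}

The upper bound is Theorem~\ref{thm-mech} with $M=\lceil2\kappa\rceil$. For the lower bounds we use the Hellinger distance $h(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$. By Cauchy--Schwarz, $1-\ov(P,Q)\le h(P,Q)$. Thus two documents are not separated if their outputs have $h<\frac12$.

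If $|\ln(p/q)|\le\eta$, then $|\sqrt p-\sqrt q|\le\tanh(\eta/4)(\sqrt p+\sqrt q)$, and so $h\le\eta/2$. Every $\epsilon$-document-indistinguishable mechanism therefore satisfies
\begin{equation}\label{eq-hell}
   h(K(x),K(y))\le\tfrac12\epsilon\,d_W(x,y).
\end{equation}

\subsubsection{A hypercube of documents}
Let $k=\min(s,\lfloor N/2\rfloor)\ge s/3$. Take any $2k$ words, and let $(u_1,v_1),\dots,(u_k,v_k)$ be a perfect matching of them with least total distance. Write $d_i=d(u_i,v_i)$. Khan, Mim and Ostrovskii~\cite[Section 2]{kmo} prove that
\[
   \Big\|\sum_ia_i(\mathbf 1_{u_i}-\mathbf 1_{v_i})\Big\|=\sum_i|a_i|\,d_i
   \qquad\text{for all real }a_i.
\]
Let $\Lambda$ be the diameter of $\V$, and put $t_i=\lceil\Lambda/d_i\rceil$, $n_0=\sum_it_i$ and $\delta=\Lambda/n_0$. For $b\in\{0,1\}^k$ let $x_b\in\U_s$ contain $t_i$ copies of $u_i$ if $b_i=0$, and $t_i$ copies of $v_i$ if $b_i=1$. Since $\Lambda\le t_id_i\le2\Lambda$, adjacent vertices of this hypercube are at distance at most $2\delta$, and opposite vertices are at distance at least $k\delta$.

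Enflo's inequality~\cite{enflo} states that, for any map from $\{0,1\}^k$ to a Hilbert space, the mean squared length of a diagonal is at most $k$ times the mean squared length of an edge. Consequently, if a mechanism satisfies $h\le\gamma\,d_W$ on these documents, then some pair of opposite vertices has
\begin{equation}\label{eq-enflo}
   h\le2\gamma\delta\sqrt k\qquad\text{and}\qquad d_W\ge k\delta.
\end{equation}
Take $\epsilon=1/(3\delta\sqrt k)$ and, by (\ref{eq-hell}), $\gamma=\epsilon/2$. This pair has $h\le\frac13$, although $\epsilon d_W\ge\sqrt k/3\ge\sqrt s/6$. This proves (i).

\subsubsection{A product of expanders}
If $N/s<144$, then (ii) follows from (i). Otherwise let $m\ge144$ be the largest even integer not exceeding $N/s$. As in~\cite{llr}, we take a connected $3$-regular expander on $m$ vertices. Its spectral gap gives an absolute constant $C_1$ such that, for any map from the vertices to a Hilbert space, the mean squared distance between the images of two independent uniform vertices is at most $C_1$ times the mean squared length of an edge.

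Let $\V$ consist of $s$ copies of this graph, each with its path metric, and $N-sm$ further words. Set all remaining distances equal to $m$. Consider the documents $x=(x_1,\dots,x_s)$ with one word from each copy. The word of $y$ closest to $x_i$ is $y_i$, so $d_W(x,y)=\frac1s\sum_id(x_i,y_i)$.

Take $\epsilon=\frac12\sqrt{s/C_1}$ and let $K$ be $\epsilon$-document-indistinguishable. Let $x,y$ be independent uniform documents of this form, and let $x^{(i)}$ be $x$ with $x_i$ replaced by $y_i$. Then
\begin{align*}
  \E\,h(K(x),K(y))^2&\le\sum_{i=1}^s\E\,h\big(K(x),K(x^{(i)})\big)^2
        &&\text{(Efron--Stein)}\\
   &\le s\,C_1\Big(\frac{\epsilon}{2s}\Big)^2=\frac1{16}
        &&\text{(spectral gap and (\ref{eq-hell})).}
\end{align*}
Hence $x$ and $y$ are separated with probability at most $\frac14$.

A ball of radius $\frac12\log_2m$ in the graph has at most $3\sqrt m\le m/4$ vertices. By Markov's inequality, with probability at least $\frac12$ more than half of the indices $i$ have $d(x_i,y_i)>\frac12\log_2m$. So some pair is not separated and has $d_W(x,y)\ge\frac14\log_2m$. As $m^2\ge2N/s$, this pair has $\epsilon d_W(x,y)\ge c\sqrt s\,\ln(2N/s)$, which proves (ii).
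\qed

\subsection{Proof of Theorem~\ref{thm-word}}\label{app-word}

We keep $k$, $\Lambda$, $n_0$ and $\delta$ from the hypercube above. If all words are equidistant and $s\le N/2$, then $n_0=s$. Repeating every word $n/n_0$ times gives documents of length $n$ at the same distances. Put
\[
   \epsilon=\frac{\sqrt n}{24\,\delta\sqrt k},\qquad\epsilon_0=\frac\epsilon n.
\]
The assumption $n\ge n_0^2/s\ge n_0^2/(3k)$ ensures that $\epsilon_0\Lambda\le1$.

Apply the privacy of $K^*$ to the documents made of $n$ copies of $u$ and $n$ copies of $v$, and to the event that all outputs lie in $Z$. Taking $n$-th roots gives
\begin{equation}\label{eq-wordpriv}
   K(u)(Z)\le e^{\epsilon_0d(u,v)}K(v)(Z).
\end{equation}

Now let $x,x'$ be documents of length $n$, where $x'$ is obtained by replacing one occurrence of $u$ with $v$. We use the mixture argument from privacy amplification by shuffling~\cite{blanket,clones}. By (\ref{eq-wordpriv}), each $K(w)$ is a mixture of $K(u)$, with weight $1/e$, and another distribution. For each of the $n-1$ shared words, reveal which component was used, and reveal its output if it was the second. This additional information can only increase $h$, and it has the same distribution under $x$ and $x'$.

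There remains a bag of $t$ outputs, where $t-1$ is binomial with parameters $n-1$ and $1/e$. Under $x$ these are independent samples from $K(u)$, while under $x'$ one of them comes from $K(v)$. If we list them in random order as $z_1,\dots,z_t$, the likelihood ratio is $\frac1t\sum_i\ell(z_i)$, where $\ell=dK(v)/dK(u)$. Under $K(u)$ the function $\ell$ has mean $1$, and $|\ell-1|\le2\epsilon_0d(u,v)$ by (\ref{eq-wordpriv}). The squared Hellinger distance is at most the variance of the likelihood ratio, and $\E(1/t)\le e/n$. Thus
\[
   h\big(K^*(x),K^*(x')\big)^2\le4\epsilon_0^2\,d(u,v)^2\,\E\frac1t
      \le\frac{16\,\epsilon_0^2\,d(u,v)^2}{n}.
\]

For arbitrary $x,y$ of length $n$, we replace words one at a time along an optimal matching. The triangle inequality gives
\[
   h\big(K^*(x),K^*(y)\big)\le\frac{4\epsilon_0}{\sqrt n}\,n\,d_W(x,y)=\frac{4\epsilon}{\sqrt n}\,d_W(x,y).
\]
We may therefore use (\ref{eq-enflo}) with $\gamma=4\epsilon/\sqrt n$. It yields a pair with $h\le\frac13$ and $\epsilon d_W\ge\sqrt{nk}/24\ge\sqrt{ns}/42$.
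\qed

\end{document}
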